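\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hol}{\mathcal{H}}
\newcommand{\rms}{\mathrm{rms}}
\newcommand{\ket}[1]{|#1\rangle}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}

\begin{document}

\title{Near-Optimal Quantum Algorithms for R\'enyi Entropies of Smooth Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimating the entropy of a continuous distribution is a central problem of nonparametric statistics. We determine its quantum query complexity under purified access, up to logarithmic factors. Let $f$ be a density on $[0,1]^d$ in a H\"older ball of known smoothness $s>0$ and sufficiently large known radius. For fixed ball and fixed order $\alpha>0$, including the Shannon case $\alpha=1$, estimating the differential R\'enyi entropy of $f$ to additive error $\epsilon$ takes $\widetilde\Theta(\epsilon^{-\gamma})$ queries, where
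$\gamma=\max\{1,\frac{4s+d}{6s},\frac{s+d}{2\alpha s}\}$
and the last entry is omitted for $\alpha=2$. The density may vanish. The first two entries alone give the complexity of every functional $\int F(f)$ with $F\in C^3$ and $F''(1)\neq0$. For these functionals the rate $1/\epsilon$ sets in at $s=d/2$, whereas the classical threshold for $\int f^2$ is $s=d/4$. As a by-product, for $0<\alpha\le3/2$ and every $s>0$ we determine the classical sample complexity up to logarithmic factors, without the restriction $s\le2$ of earlier results on Shannon entropy.
\end{abstract}

\section{Introduction}

Many sources of randomness produce real numbers rather than symbols. The uncertainty of such a source, with density $f$, is measured by the differential R\'enyi and Shannon entropies
\begin{equation*}
h_\alpha(f)=\frac{1}{1-\alpha}\log\int f^\alpha,\qquad h_1(f)=-\int f\log f .
\end{equation*}
There is no alphabet size in this setting. The difficulty of estimation is governed by the dimension $d$ and the smoothness $s$ of $f$.

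The classical theory has found two obstructions. The first comes from small, rapid oscillations of $f$. Because of them, $\bO(\epsilon^{-2})$ samples suffice to estimate $\int f^2$ only when $s\ge d/4$, and below this threshold $\Theta(\epsilon^{-1-d/(4s)})$ are required~\cite{BR,BM,Laurent}. The second comes from regions where $f$ is close to zero, where $y\log y$ is singular. For $s\le2$, it makes the sample complexity of Shannon entropy $\widetilde\Theta(\epsilon^{-2}+\epsilon^{-1-d/s})$~\cite{HJWW,JGH}.

A quantum algorithm can do more than draw samples if it can run the sampler coherently and in reverse. This is the model of purified quantum query-access~\cite{GL}. For distributions on $N$ symbols, Xiong, Gao, and Li~\cite{XGL} adapted the multi-level framework of~\cite{multilevel} to estimate R\'enyi entropy with
\begin{equation*}
\tO\big(N^{\max\{1/2,\,1-1/\alpha\}}/\epsilon\big)\quad(\alpha>1),\qquad
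\tO\big(N^{1/(2\alpha)}/\epsilon^{\max\{1,\,1/(2\alpha)\}}\big)\quad(\alpha<1)
\end{equation*}
queries. For Shannon entropy, $\tO(\sqrt N/\epsilon)$ queries suffice~\cite{SJ}. Thus the dependence on precision is $1/\epsilon$ for every $\alpha\ge1/2$.

Binning a density loses this rate, since the number of bins grows with the precision. For Shannon entropy with $s\le1$, one takes $N\approx\epsilon^{-d/s}$ bins and obtains $\tO(\epsilon^{-1-d/(2s)})$ queries. This leads to the following question:
\begin{quote}
How smooth must a density be for its entropy to be estimated with $\tO(1/\epsilon)$ queries, and what is the optimal cost when it is less smooth?
\end{quote}

\subsection{Main results}

We answer the question for every finite order $\alpha>0$. Throughout, $f$ lies in a H\"older ball on $[0,1]^d$ of smoothness $s$ and radius $L$. The parameters $\alpha,s,d,L$ are fixed and known, and the lower bounds assume that $L$ is at least a constant $L_0(s,d)$. We count queries only and make no claim about gate complexity. Put
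\begin{equation}\label{eq:gamma}
\kappa=\frac ds,\qquad
\gamma_0=\max\Big\{1,\frac{4+\kappa}{6}\Big\},\qquad
\gamma=\begin{cases}\max\big\{\gamma_0,\frac{1+\kappa}{2\alpha}\big\},&\alpha\ne2,\\ \gamma_0,&\alpha=2.\end{cases}
\end{equation}

\textit{1) R\'enyi and Shannon entropies:} Theorem~\ref{thm:main} shows that the query complexity of estimating $h_\alpha(f)$ is
\begin{equation*}
\widetilde\Theta(\epsilon^{-\gamma}).
\end{equation*}
Hence $\tO(1/\epsilon)$ queries suffice exactly when $\kappa\le\min\{2,2\alpha-1\}$. For Shannon entropy the complexity is $\widetilde\Theta(\epsilon^{-1}+\epsilon^{-1/2-d/(2s)})$. For $\alpha\ge3$ the exponent does not depend on $\alpha$. The only order that departs from the general formula is $\alpha=2$.

\textit{2) Smooth functionals:} Theorem~\ref{thm:smooth} shows that the query complexity of $\int F(f)$ is $\widetilde\Theta(\epsilon^{-\gamma_0})$ for every fixed $F\in C^3$ with $F''(1)\ne0$. The quantum threshold is therefore $s=d/2$. For $\int f^2$, the speedup is quadratic when $s\ge d/2$, and the query exponent is two thirds of the sample exponent when $s\le d/4$.

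\textit{3) Classical sample complexity:} Corollary~\ref{cor:classical} shows that for $0<\alpha\le3/2$ and every $s>0$, the sample complexity of $h_\alpha(f)$ is
\begin{equation*}
\widetilde\Theta\big(\epsilon^{-2}+\epsilon^{-(s+d)/(\alpha s)}\big).
\end{equation*}
For these orders the speedup is always quadratic. To our knowledge, the classical upper bound was not known for $s>2$ when the density may vanish, even for $\alpha=1$.

The estimator uses levels in both space and height. In space, it telescopes second-order Taylor expansions over dyadic cubes. The difference between consecutive scales is cubically small, and it is a quadratic functional of $f$ with a small weight, so it is cheap to estimate. In height, it treats each range $f\approx t$ separately. When $s>2$, the set where $f\approx t$ can be thin and irregular at the relevant scale. We handle this by making the spatial estimator work on an arbitrary subset of the cube.

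\subsection{Related works}

\textit{Classical estimation of integral functionals:} The threshold for quadratic and smooth functionals is due to Bickel and Ritov~\cite{BR}, Birg\'e and Massart~\cite{BM}, and Laurent~\cite{Laurent}. Kerkyacharian and Picard~\cite{KP} treated cubic terms by a wavelet decomposition. We take from this literature the idea of correcting a preliminary estimate by a Taylor expansion. Han, Jiao, Weissman, and Wu~\cite{HJWW} found the minimax rate of Shannon entropy for $s\le2$. Their result includes logarithmic factors and covers smoothness classes larger than ours; see~\cite{JGH} for H\"older balls. Our lower bound for small densities uses the moment-matching method of~\cite{LNS,JVHW,WY}.

\textit{Quantum distributional property estimation:} The quantum entropy estimators that we know of concern finite alphabets or finite-dimensional states~\cite{LW,GL,WZL,SJ,multilevel,XGL,XGWL,Xiong}. The division into geometric ranges of probability comes from~\cite{WZL,multilevel}. Averaging over uniformly chosen locations follows the treatment of $\alpha<1$ in~\cite{XGL}. We also use quantum mean estimation~\cite{Montanaro} and quantum multilevel Monte Carlo~\cite{An,BHSW}. Our subroutine for squared norms combines the random signs of Alon, Matias, and Szegedy~\cite{AMS} with an idea from the uniformity tester of Canonne, Kothari, and O'Donnell~\cite{CKO}: draw samples, and then apply mean estimation to a function built from them.

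\textit{Quantum lower bounds:} Sample-to-query lifting~\cite{WZ,TWZ,CWZ} gives the exponent $(1+\kappa)/(2\alpha)$. It also turns our algorithm into a classical estimator; Wang~\cite{Wang} previously obtained classical estimators by quantum arguments. Lifting cannot give the exponent $(4+\kappa)/6$ for $\int f^2$. For this we need a lower bound for uniformity testing that is tight jointly in alphabet size and distance. We prove it with Zhandry's compressed oracle~\cite{Zhandry}, in its form for product distributions~\cite{HM}. Related recent techniques appear in~\cite{Belovs,KMSS}, and we claim no priority for this auxiliary bound.

\subsection{Organization}

Section~\ref{sec:prelim} gives the model and the estimation tools. Section~\ref{sec:smooth} treats smooth functionals, and Section~\ref{sec:renyi} treats R\'enyi entropies. Each of these two sections ends with its lower bound. The Appendix proves the bound for uniformity testing.

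\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $\Hol(L)$ be the set of probability densities on $[0,1]^d$ whose partial derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order exactly $\lceil s\rceil-1$ are H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Let $\mathcal P$ be the space of polynomials of degree less than $s$, and let $k=\dim\mathcal P$. A \emph{level-$j$ cube} is a dyadic cube of side $2^{-j}$. Put
\begin{equation*}
a_j=2^{-js},\qquad\text{so that there are } 2^{jd}=a_j^{-\kappa}\text{ level-$j$ cubes.}
\end{equation*}
By Taylor's theorem there is a constant $L_1\ge L$ such that, on each level-$j$ cube, every $f\in\Hol(L)$ is within $L_1a_j$ of a member of $\mathcal P$.

Write $F_\alpha(y)=y^\alpha$ for $\alpha\ne1$ and $F_1(y)=y\log y$. For $\alpha\neq1$, the integral $\int f^\alpha$ lies between $1$ and $L^{\alpha-1}$. So for every $\alpha$, additive estimation of $h_\alpha(f)$ and of $\int F_\alpha(f)$ are equivalent up to constant factors in the error.

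For a random variable $Y$, let $\|Y\|_\rms=(\E Y^2)^{1/2}$. An estimate has \emph{rms error} $\delta$ if its difference from the target has this norm at most $\delta$. Constants may depend on $\alpha,s,d,L$ and the functional. All parameters of our subroutines will lie between fixed powers of $\epsilon$, and $\tO$, $\widetilde\Omega$, $\widetilde\Theta$ hide powers of $\log(1/\epsilon)$.

\emph{With high probability} (w.h.p.) means with failure probability at most a sufficiently large fixed power of $\epsilon$. Each subroutine makes a prescribed number of queries, even if its hypotheses fail, and its output is clipped to a known interval containing the target. Failures of w.h.p.\ events therefore contribute negligibly to rms errors. Measurements are deferred whenever a subroutine is run coherently.

\subsection{Purified quantum query-access}

\begin{definition}\label{def:access}
A purified oracle for a finite distribution $p$ is a unitary $U$, available with its inverse and controlled versions, such that
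\begin{equation*}
U\ket0_G\ket0_B=\sum_x\sqrt{p_x}\,\ket{\phi_x}_G\ket x_B
\end{equation*}
for some unit vectors $\ket{\phi_x}$. To access a density $f$, an algorithm chooses an integer $n$ and receives a purified oracle for the first $n$ bits of each coordinate of a sample from $f$. It must succeed for every such oracle, with a number of queries that does not depend on the dimension of $G$.
\end{definition}

Our lower bounds hold for every $n$, and our algorithms use $n=\bO(\log(1/\epsilon))$. In the proofs of upper bounds, we replace the cube by the grid $\X$ of mesh $2^{-n}$, and $f$ by its averages over the grid cells. Integrals, volumes $|E|$, and norms $\|\cdot\|_2$ then refer to the uniform probability measure on the grid. Cell averaging maps $\mathcal P$ to itself, so the approximation property above is preserved. We take $n$ large enough that the functional changes by at most $\epsilon/10$ and that every cube used has level at most $n$.

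For lower bounds we use the following \emph{mixture reduction}. If $f=\sum_yp_yf_y$ for finitely many known densities $f_y$, then one query to $p$ implements one query to $f$: prepare a sample from $f_y$ conditioned on $y$, and count $y$ as garbage. We also use lifting.

\begin{theorem}[Sample-to-query lifting~\cite{TWZ}; see also~\cite{CWZ}]\label{thm:lift}
Suppose that $T$ purified queries suffice to estimate a real functional to within $\epsilon$ with probability $2/3$, on a family of distributions over a finite set. Then $\bO(T^2)$ independent samples suffice for the same task.
\end{theorem}

\subsection{Regular and accessible functions}

\begin{definition}
A function $g\colon\X\to[0,\infty)$ is \emph{regular on} $E\subseteq\X$ if for every $j\ge0$ and every level-$j$ cube $Q$, some $P\in\mathcal P$ satisfies $|g-P|\le a_j$ on $E\cap Q$. For $\Lambda\ge1$, it is \emph{$\Lambda$-accessible} if one query produces a random $X\in\X\cup\{\perp\}$ with $\Pr[X\in A]=\Lambda^{-2}\int_Ag$ for all $A\subseteq\X$.
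\end{definition}

The density $f$ is $1$-accessible. Suppose that $g$ is $\Lambda$-accessible. By rejection, so are $g1_E$ for a known set $E$ and $cg$ for $c\le1$. For $c\ge1$, the function $cg$ is $\sqrt c\Lambda$-accessible. To \emph{zoom} into a level-$j$ cube $Q$ means to restrict to $Q$ and rescale $Q$ to the unit cube. The zoomed function $g_Q$ is $\Lambda a_j^{-\kappa/2}$-accessible. If $g$ is regular on $E$, then $g_Q/a_j$ is regular on the zoomed set $E_Q$. We keep the symbol $\X$ for the rescaled grid.

\subsection{Amplitude amplification and mean estimation}

\begin{theorem}[Uniform amplification {\cite[Theorem 30]{GSLW}}]\label{thm:amp}
Let $\Gamma>1$ and $\beta\in(0,1/2)$. Suppose that a unitary procedure succeeds with amplitude at most $1/(2\Gamma)$. With $\bO(\Gamma\log(\Gamma/\beta))$ calls to it and its inverse, one can multiply this amplitude by a factor in $[(1-\beta)\Gamma,(1+\beta)\Gamma]$, leaving the state conditioned on success unchanged.
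\end{theorem}

\begin{theorem}[Mean estimation~\cite{Montanaro}]\label{thm:mean}
Suppose that a $q$-query algorithm outputs $Y$ with $\|Y\|_\rms\le\sigma$, where $\sigma$ is known. Then $\E Y$ can be estimated to within $\delta$ w.h.p.\ using $\tO(q\sigma/\delta)$ queries.
\end{theorem}

If $\delta\ge\sigma$, the estimate $0$ needs no queries. After clipping to $[-\sigma,\sigma]$, we may also assume that the error has fourth moment at most $\delta^4$, and hence rms norm at most $\delta$.

\begin{corollary}\label{cor:linear}
Let $g$ be $\Lambda$-accessible, let $v$ be known, and suppose that $g\le1$ on the support of $v$. Then $\int vg$ can be estimated to within $\delta\|v\|_2$, both w.h.p.\ and in fourth moment, using $\tO(\Lambda/\delta)$ queries. This number does not depend on $v$.
\end{corollary}

\begin{proof}
Set $v(\perp)=0$ and apply Theorem~\ref{thm:mean} to $\Lambda^2v(X)/\|v\|_2$, whose second moment is at most $\Lambda^2$.
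\end{proof}

\subsection{Multi-level estimation}

The next lemma is a form of quantum multilevel Monte Carlo~\cite{An,BHSW}. It estimates the mean of a quantity that can itself only be estimated.

\begin{lemma}\label{lem:nested}
Let $\omega$ be generated with $q_0$ queries, and let $Y=Y(\omega)$ satisfy $\|Y\|_\rms\le B$ for a known $B$. Suppose that for each $\delta'\in[\delta/4,B]$, an algorithm that is given $\omega$ makes $q(\delta')$ queries and outputs $Y_{\delta'}$ with $\|Y_{\delta'}-Y\|_\rms\le\delta'$, where the norm includes the randomness of $\omega$. Then $\E Y$ can be estimated with rms error $\delta$ using
\begin{equation*}
\tO\Big(\frac{q_0B+\sup_{\delta'}\delta'q(\delta')}{\delta}\Big)
\end{equation*}
queries.
\end{lemma}

\begin{proof}
If $\delta\ge B$, output $0$. Otherwise let $\delta_l=2^{-l}B$ for $0\le l\le\ell$, where $\delta/4<\delta_\ell\le\delta/2$, and take $Y_{\delta_0}=0$. Computed from a common $\omega$, the difference $Y_{\delta_l}-Y_{\delta_{l-1}}$ has rms norm at most $3\delta_l$ and costs at most $q_0+q(\delta_l)+q(\delta_{l-1})$ queries. Estimate its mean with rms error $\delta/(2\ell)$ by Theorem~\ref{thm:mean}. These means sum to $\E Y_{\delta_\ell}$, which is within $\delta/2$ of $\E Y$.
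\end{proof}

\subsection{Polynomial approximations}

Let $\mathcal E_K(W)$ be the least uniform error on $[0,1]$ in approximating $W$ by a polynomial of degree at most $K$.

\begin{lemma}[See~\cite{JVHW,WY}]\label{lem:approx}
If $\alpha=1$, or if $\alpha>0$ is not an integer, then $\mathcal E_K(F_\alpha)=\Theta(K^{-2\alpha})$. For every continuous $W$, there are probability measures $\nu_0,\nu_1$ on $[0,1]$ with the same first $K$ moments and $\E_{\nu_1}W-\E_{\nu_0}W=2\mathcal E_K(W)$.
\end{lemma}

\section{SMOOTH FUNCTIONAL ESTIMATOR}\label{sec:smooth}

\begin{theorem}\label{thm:smooth}
Fix $s,d,L$ and $F\in C^3[0,\infty)$. For every $f\in\Hol(L)$, the integral $\int F(f)$ can be estimated to within $\epsilon$ with probability $2/3$ using $\tO(\epsilon^{-\gamma_0})$ queries. If $F''(1)\ne0$ and $L\ge2$, then $\Omega(\epsilon^{-\gamma_0})$ queries are necessary as $\epsilon\to0$, even for densities with values in $[1/2,3/2]$.
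\end{theorem}

In particular, for $L\ge2$ and densities bounded below by $1/2$, every $h_\alpha$ has query complexity $\widetilde\Theta(\epsilon^{-\gamma_0})$, since $F_\alpha$ can be modified below $1/2$.

We first estimate quadratic functionals with a known weight, and then construct local approximations of the density. Combining the two gives an estimator on an arbitrary known subset of the cube, which is the form needed in Section~\ref{sec:renyi}.

\subsection{Estimate quadratic functionals with a known weight}

\begin{lemma}\label{lem:norm}
Let $g\colon\X\to[0,1]$ be $\Lambda$-accessible. Let $v\colon\X\to\mathbb R^M$ be known, with $\|\langle c,v\rangle\|_2\le\|c\|$ for all $c\in\mathbb R^M$. Suppose that $\mu=\int vg$ satisfies $\|\mu\|^2\le B\le1$ for a known $B$. Then $\|\mu\|^2$ can be estimated with rms error $\delta$ using $\tO(\Lambda(MB)^{1/3}/\delta)$ queries.
\end{lemma}

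\begin{proof}
We may assume $\delta<B$.

Suppose first that $MB\le1$. Draw $\omega$ uniformly from $\{\pm1\}^M$ and let $Y=\langle\omega,\mu\rangle^2$. Then $\E Y=\|\mu\|^2$ and $\|Y\|_\rms\le\sqrt3B$. For $\delta'\le\sqrt3B$, estimate $\langle\omega,\mu\rangle=\int\langle\omega,v\rangle g$ by Corollary~\ref{cor:linear}, to within $\theta=\delta'/(3\sqrt B)$ in fourth moment, and square the result. The rms error is at most $2\theta\sqrt B+\theta^2\le\delta'$. The cost is $\tO(\Lambda\sqrt{MB}/\delta')$. Since $\sqrt{MB}\le(MB)^{1/3}$, Lemma~\ref{lem:nested} gives the claim.

Suppose next that $MB>1$, and put $R=\lceil(MB)^{1/3}/B\rceil\ge1/B$. With $\tO(\Lambda)$ queries we can generate $X$ such that
\begin{equation*}
\Pr[X\in A]=\frac\lambda4\int_Ag,\qquad\text{for a fixed $\lambda$ with }|\lambda-1|\le\frac\delta4 .
\end{equation*}
This follows from Theorem~\ref{thm:amp} with $\Gamma=\Lambda/2$ if $\Lambda>2$, and by rejection otherwise. Draw $R$ independent copies and set $\omega=\frac4R\sum_iv(X_i)$, with $v(\perp)=0$. Then $\E\omega=\lambda\mu$ and $\operatorname{Var}\langle c,\omega\rangle\le5\|c\|^2/R$ for every $c$. For $Y=\langle\omega,\mu\rangle$ this gives
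\begin{equation*}
\E Y=\lambda\|\mu\|^2,\qquad \E Y^2\le2B^2+\frac{5B}R\le7B^2,\qquad
\E\|\omega\|^2\le2B+\frac{5M}R=\bO\big((MB)^{2/3}\big).
\end{equation*}
Given $\omega$, Corollary~\ref{cor:linear} estimates $Y$ with conditional rms error $\theta\|\omega\|$ using $\tO(\Lambda/\theta)$ queries. So in Lemma~\ref{lem:nested} we have $\delta'q(\delta')=\tO(\Lambda(MB)^{1/3})$. Generating $\omega$ contributes $\tO(\Lambda RB)$, which is of the same order. Apply that lemma with error $\delta/2$. The bias caused by $\lambda$ is at most $\delta/4$.
\end{proof}

The exponent $\gamma_0$ enters through the elementary bound
\begin{equation}\label{eq:key}
B^{(2-\kappa)/6}/\delta=\bO(\delta^{-\gamma_0})\qquad\text{whenever }\Omega(\delta)\le B\le1 .
\end{equation}

\begin{lemma}\label{lem:weighted}
Let $0<\delta\le a^3\le1$ and $\Lambda\ge1$. Suppose that $g\colon\X\to[0,1]$ is $\Lambda a^{-\kappa/2}$-accessible and that $g/a$ is regular on $E$. Let $w\colon\X\to[-1,1]$ be known, vanish outside $E$, and satisfy $\|w\|_2\le a$. Then $\int wg$ and $\int wg^2$ can be estimated with rms error $\delta$ using $\tO(\Lambda\delta^{-\gamma_0})$ queries.
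\end{lemma}

\begin{proof}
Write $\Lambda'=\Lambda a^{-\kappa/2}$. Taking $B=a^3$ in \eqref{eq:key} gives
\begin{equation}\label{eq:lin}
\Lambda'a/\delta=\bO(\Lambda\delta^{-\gamma_0}).
\end{equation}
Corollary~\ref{cor:linear} therefore handles $\int wg$.

For $\int wg^2$, split $w$ into its positive and negative parts, so that we may assume $w\ge0$. Let $\|\cdot\|_w$ be the norm of $L^2(w)$. Let $\Pi_l$ be the orthogonal projection in this space onto the functions that agree with a member of $\mathcal P$ on each level-$l$ cube. These subspaces are nested. Regularity and $\int w\le a$ give
\begin{equation*}
\|g-\Pi_lg\|_w^2\le B_l:=a^3a_l^2 .
\end{equation*}
Let $\ell$ be least with $B_\ell\le\delta/4$. Up to an error of $\delta/4$, the target $\|g\|_w^2$ equals
\begin{equation}\label{eq:bands}
\|\Pi_0g\|_w^2+\sum_{l<\ell}\|(\Pi_{l+1}-\Pi_l)g\|_w^2 .
\end{equation}

For the $l$-th summand, take an orthonormal basis $(e_\nu)$ of the range of $\Pi_{l+1}-\Pi_l$ and put $v_\nu=we_\nu$. Since $w^2\le w$, Lemma~\ref{lem:norm} applies with $B=B_l$ and, after padding with zeros, $M=k2^{(l+1)d}=\bO(a_l^{-\kappa})$. For rms error $\delta/(8\ell)$, the cost is
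\begin{equation*}
\tO\Big(\frac{\Lambda a^{-\kappa/2}(a^3a_l^{2-\kappa})^{1/3}}{\delta}\Big)
=\tO\Big(\frac{\Lambda B_l^{(2-\kappa)/6}}{\delta}\Big)=\tO(\Lambda\delta^{-\gamma_0}),
\end{equation*}
by \eqref{eq:key} and $B_l>\delta/4$.

For the first term of \eqref{eq:bands}, estimate the at most $k$ coefficients of $\Pi_0g$ in an orthonormal basis. This gives a polynomial $P$ with $\|P-\Pi_0g\|_w^2\le\delta/4$ w.h.p., at cost $\tO(\Lambda'/\sqrt\delta)\le\tO(\Lambda'a/\delta)$. Now
\begin{equation*}
\|\Pi_0g\|_w^2=2\int wPg-\|P\|_w^2+\|P-\Pi_0g\|_w^2 .
\end{equation*}
The middle term is known, and the last is at most $\delta/4$. Moreover,
$\|wP\|_2\le\|wg\|_2+\|P-g\|_w\le3a$.
So $\int wPg$ can be estimated to within $\delta/8$ at cost $\tO(\Lambda'a/\delta)$. The errors sum to less than $\delta$, and \eqref{eq:lin} completes the proof.
\end{proof}

\subsection{Approximate the density on an arbitrary set}

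On an irregular set, least-squares fitting can magnify a uniform error at a few points. We fit again on those points, and repeat.

\begin{lemma}\label{lem:pilot}
Let $g$ be $\Lambda$-accessible and let $E$ be known. Suppose that $g\le1$ and $|g-P|\le a$ on $E$, for some $P\in\mathcal P$. For $\eta\in(0,1]$, using $\tO(\Lambda/\eta)$ queries, one can output functions $u,\zeta\colon E\to[0,1]$ such that $\int_E\zeta^2\le\eta^2$ and, w.h.p.,
\begin{equation*}
|u-g|\le C_1a+\zeta\quad\text{on }E,\qquad\text{where }C_1=1+\sqrt{2k}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $E_0=E$ and $I=\lceil\log_2(2/\eta^2)\rceil$. For $i<I$, take an orthonormal basis $(e_{i\nu})_\nu$ of the restriction of $\mathcal P$ to $L^2(E_i)$, and define
\begin{equation*}
K_i=\sum_\nu e_{i\nu}^2,\qquad E_{i+1}=\{x\in E_i:\ |E_i|\,K_i(x)>2k\}.
\end{equation*}
Since $\int_{E_i}K_i\le k$, we have $|E_{i+1}|\le|E_i|/2$. Hence $|E_I|\le\eta^2/2$.

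By Corollary~\ref{cor:linear}, estimate every coefficient $\int_{E_i}e_{i\nu}g$ to within $\theta=\eta/(k\sqrt{2I})$. On $E_i\setminus E_{i+1}$, let $u$ be the resulting polynomial clipped to $[0,1]$, and let $\zeta=\min\{1,\theta\sqrt{kK_i}\}$. On $E_I$, let $u=0$ and $\zeta=1$. Then $\int_E\zeta^2\le Ik^2\theta^2+\eta^2/2=\eta^2$.

Let $\Pi$ be the exact orthogonal projection onto $\mathcal P$ in $L^2(E_i)$. For $x\in E_i\setminus E_{i+1}$, the Cauchy--Schwarz inequality gives
\begin{equation*}
|\Pi g(x)-g(x)|\le a+|\Pi(g-P)(x)|\le a+a\sqrt{|E_i|K_i(x)}\le C_1a .
\end{equation*}
The errors in the coefficients add at most $\theta\sqrt{kK_i(x)}$. Clipping does not increase the error and keeps it at most $1$.
\end{proof}

\subsection{Estimate smooth functionals via dyadic cubes}

\begin{lemma}\label{lem:core}
Let $b\in C^3[0,1]$ be known, with $|b^{(i)}|\le1$ for $0\le i\le3$. Let $g$ be $\Lambda$-accessible, regular on a known set $E$, and at most $1$ on $E$. For $\delta\in(0,1]$, the integral $\int_Eb(g)$ can be estimated with rms error $\delta$ using $\tO(\Lambda\delta^{-\gamma_0})$ queries. The hidden factors do not depend on $E$ or $b$.
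\end{lemma}

\begin{algorithm}[ht]
\caption{Estimating $\int_Eb(g)$}\label{alg:core}
\Input{$g,E,b,\delta$ as in Lemma~\ref{lem:core}, with the notation of its proof.}
\Output{An estimate of $\int_Eb(g)$ with rms error $\delta$.}
Let $J$ be least with $C_2a_J^3\le\delta/4$, and let $\delta_*=\delta/(2J+2)$\;
$S\leftarrow$ an estimate of $z_0$ with rms error $\delta_*$, by Lemma~\ref{lem:weighted}\;
\For{$j\leftarrow0$ \KwTo $J-1$}{
Let $\omega$ consist of a uniform level-$j$ cube $Q$, its approximation $u_Q$, and the approximations $u_{Q'}$ of its $2^d$ children\;
Let $Y=2^{-d}\sum_{Q'}Z(Q')-Z(Q)$\;
Estimate $\E Y$ with rms error $\delta_*$ by Lemmas~\ref{lem:nested} and~\ref{lem:weighted}, and add the result to $S$\;
}
\Return $S$\;
\end{algorithm}

\begin{proof}
We analyze Algorithm~\ref{alg:core}. Replace $g$ by $g1_E$. For $u,y\in[0,1]$, write
\begin{equation*}
\tau(u,y)=b(u)+b'(u)(y-u)+\tfrac12b''(u)(y-u)^2=c_0(u)+c_1(u)y+c_2(u)y^2 .
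\end{equation*}
Then $|\tau(u,y)-b(y)|\le|y-u|^3$. Since $\partial_u\tau=\frac12b'''(u)(y-u)^2$, each $c_i$ is $1$-Lipschitz.

For a level-$j$ cube $Q$ with $j\ge1$, let $u_Q$ be the output of Lemma~\ref{lem:pilot} for $g_Q$ and $E_Q$, with $a=a_j$ and $\eta=a_j^2$. It costs $\tO(\Lambda a_j^{-2-\kappa/2})$ queries. For $j=0$, let $u_Q=0$. Since $\zeta^3\le\zeta^2$, w.h.p.
\begin{equation}\label{eq:cubic}
\int_{E_Q}|u_Q-g_Q|^3\le C_2a_j^3,\qquad C_2=4(C_1^3+1).
\end{equation}
Define $Z(Q)=\int_{E_Q}\tau(u_Q,g_Q)$. Let $z_j$ be its expectation over a uniform level-$j$ cube $Q$ and over $u_Q$. By \eqref{eq:cubic} and the choice of $J$, the number $z_J$ is within $\delta/2$ of $\int_Eb(g)$. The initial value
$z_0=\int_E\big(b(0)+b'(0)g+\frac12b''(0)g^2\big)$
is estimated by Lemma~\ref{lem:weighted} with $a=1$. In round $j$ we have $\E Y=z_{j+1}-z_j$. The sum telescopes, so the output has rms error at most $\delta$.

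It remains to bound the cost of round $j$. Write $a=a_j$, and note that $a^3=\Omega(\delta)$ because $j<J$. The average of $1_Eb(g)$ over $Q$ equals the mean of its averages over the children of $Q$. Therefore $|Y|\le2$ always, and $|Y|\le2C_2a^3$ w.h.p.\ by \eqref{eq:cubic}. We may take $B=\bO(a^3)$ in Lemma~\ref{lem:nested}. By \eqref{eq:key}, generating $\omega$ contributes
\begin{equation*}
q_0B/\delta_*=\tO(\Lambda a^{1-\kappa/2}/\delta)=\tO(\Lambda\delta^{-\gamma_0}).
\end{equation*}

Join the children's approximations into one function $u'$ on $E_Q$. Then
\begin{equation*}
Y=\int(w_0+w_1g_Q+w_2g_Q^2),\qquad w_i=1_{E_Q}\big(c_i(u')-c_i(u_Q)\big).
\end{equation*}
The weights are determined by $\omega$ and satisfy $|w_i|\le|u'-u_Q|\le1$. By \eqref{eq:cubic} and Jensen's inequality, $\|w_i\|_2\le2C_2a$ w.h.p. So Lemma~\ref{lem:weighted} applies to $g_Q$ and $w_i/(2C_2)$. For $\delta'\le B$, run it with error $\min\{a^3,\delta'/(8C_2)\}=\Omega(\delta')$. This estimates $Y$ with rms error $\delta'$ using $q(\delta')=\tO(\Lambda\delta'^{-\gamma_0})$ queries. Since $\gamma_0\ge1$,
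\begin{equation*}
\sup_{\delta'\ge\delta_*/4}\delta'q(\delta')/\delta_*=\tO(\Lambda\delta^{-\gamma_0}).
\end{equation*}
There are logarithmically many rounds, so the lemma follows.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:smooth}]
Apply Lemma~\ref{lem:core} with $E=\X$, $g=f/L_1$, $\Lambda=1$, and $b(y)$ a constant multiple of $F(L_1y)$. Take $\delta$ to be a small constant multiple of $\epsilon$ and use Chebyshev's inequality.
\end{proof}

\subsection{Lower bound}

We reduce from Paninski's instances for uniformity testing~\cite{Paninski}. On $[m]\times\{\pm1\}$, let $p_0$ be the uniform distribution, and for $\theta\in\{\pm1\}^m$ let
\begin{equation}\label{eq:pan}
p_\theta(i,\sigma)=\frac{1+\eta\sigma\theta_i}{2m}.
\end{equation}

\begin{lemma}\label{lem:unif}
Let $0<\eta\le1/2$. An algorithm that distinguishes $p_0$ from every $p_\theta$ with probability $2/3$ needs
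$\Omega\big(\min\{m^{1/2}\eta^{-1},\,m^{1/3}\eta^{-4/3}\}\big)$
purified queries.
\end{lemma}

This matches the tester of~\cite{CKO}. We prove it in the Appendix.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:smooth}]
Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^d$ and $\int\psi=0$. For $m=2^{jd}$, let $\psi_1,\dots,\psi_m$ be its copies on the level-$j$ cubes $Q_1,\dots,Q_m$, rescaled in space only. After multiplying $\psi$ by a small constant, we have $|\psi|\le1/2$, and $1+a_j\sum_i\theta_i\psi_i\in\Hol(2)$ for all $j$ and all $\theta\in[-1,1]^m$. The function $G(\lambda)=\int F(1+\lambda\psi)$ satisfies
\begin{equation*}
G'(0)=0,\qquad G''(0)=F''(1)\int\psi^2\ne0 .
\end{equation*}

Choose a constant $\lambda_0\in(0,1/2)$ with $G'(\lambda_0)\ne0$. The density $1+\lambda\psi$ is the mixture of $1\pm\psi$ with weights $(1\pm\lambda)/2$. An estimator therefore distinguishes two coins with biases $\lambda_0$ and $\lambda_0+\Theta(\epsilon)$. These coins have purified oracles that are rotations at operator distance $\bO(\epsilon)$. The hybrid argument, as in~\cite{XGL}, gives $\Omega(1/\epsilon)$ queries.

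Now suppose $\kappa>2$. Put $\eta=a_j$ and $f_\theta=1+\eta\sum_i\theta_i\psi_i$ for $\theta\in\{\pm1\}^m$. This is the mixture of the densities $m1_{Q_i}(1+\sigma\psi_i)$ with weights $p_\theta(i,\sigma)$. The weights $p_0$ give the uniform density. For every $\theta$,
\begin{equation*}
\int F(f_\theta)-F(1)=\tfrac12G''(0)\eta^2+\bO(\eta^3).
\end{equation*}
Choose $j$ so that this exceeds $2\epsilon$ in absolute value and $\eta=\Theta(\sqrt\epsilon)$. Then $m=\Theta(\epsilon^{-\kappa/2})$, and Lemma~\ref{lem:unif} gives
\begin{equation*}
\Omega\big(\min\{\epsilon^{-(2+\kappa)/4},\epsilon^{-(4+\kappa)/6}\}\big)=\Omega(\epsilon^{-(4+\kappa)/6})
\end{equation*}
queries, where the equality uses $\kappa>2$.
\end{proof}

\section{R\'ENYI ENTROPY ESTIMATOR}\label{sec:renyi}

\begin{theorem}\label{thm:main}
Fix $\alpha>0$ and $s,d,L$, and let $\gamma$ be as in \eqref{eq:gamma}. For every $f\in\Hol(L)$, the entropy $h_\alpha(f)$ can be estimated to within $\epsilon$ with probability $2/3$ using $\tO(\epsilon^{-\gamma})$ queries. There is a constant $L_0(s,d)$ such that, if $L\ge L_0(s,d)$, then $\widetilde\Omega(\epsilon^{-\gamma})$ queries are necessary as $\epsilon\to0$.
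\end{theorem}

Taking the median of $\bO(\log(1/\beta))$ runs reduces the failure probability to $\beta$. The case $\alpha=2$ is contained in Theorem~\ref{thm:smooth}. For other orders, we cut $F_\alpha$ into pieces that become uniformly smooth after rescaling. We first locate the set on which a piece is active, and then apply Lemma~\ref{lem:core} on that set.

\subsection{Locate the set where the density is small}

\begin{lemma}\label{lem:locate}
Let $g$ be $\Lambda$-accessible, regular on $\X$, and bounded by a known number $G$. Put $G_0=16C_1$ and let $\delta\in(0,1]$. Using $\tO(\Lambda/\sqrt\delta)$ queries, one can output a set $E$ such that, w.h.p., $g\le G_0$ on $E$ and $|\{g\le2\}\setminus E|\le\delta$.
\end{lemma}

\begin{proof}
Increase $G$ to the form $2^\ell G_0$ with $\ell\ge1$, and start with $E=\X$. We halve $G$ in each of $\ell$ rounds, maintaining $g\le G$ on $E$.

In one round, apply Lemma~\ref{lem:pilot} to $g/G$ on $E$, with $a=1/G$ and $\eta^2=\delta/(256\ell)$. Wherever $\zeta\le1/16$, we have $|u-g/G|\le1/8$. Replace $E$ by
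\begin{equation*}
\{x\in E:\ \zeta(x)\le1/16,\ u(x)\le3/8\}.
\end{equation*}
On the new set, $g\le G/2$. A point with $g\le2\le G/4$ is removed only if $\zeta>1/16$. Such points have volume at most $256\eta^2=\delta/\ell$. Summing over the rounds proves the claim.
\end{proof}

\subsection{Estimate the entropy via levels of the density}

Fix a smooth function $\chi\ge0$ supported in $[1/2,2]$, such that $\sum_{t\in2^{\mathbb Z}}\chi(y/t)=1$ for all $y>0$.

\begin{algorithm}[ht]
\caption{Estimating $\int F_\alpha(f)$}\label{alg:main}
\Input{Purified access to $f\in\Hol(L)$ and a small error $\epsilon$.}
\Output{An estimate of $\int F_\alpha(f)$ with rms error $\epsilon/2$.}
Let $t_0$ be the largest power of two with $|F_\alpha|\le\epsilon/10$ on $[0,t_0]$\;
Let $\mathcal T=2^{\mathbb Z}\cap[t_0,2L]$ and $S\leftarrow0$\;
\For{$t\in\mathcal T$}{
Let $j\ge0$ be least with $L_1a_j\le t$, and let $Q$ be a uniform level-$j$ cube\;
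Estimate $I_t=\int F_\alpha(f)\chi(f/t)$ with rms error $\epsilon/(4|\mathcal T|)$ by Lemma~\ref{lem:nested}, using Lemmas~\ref{lem:locate} and~\ref{lem:core} inside $Q$\;
Add the result to $S$\;
}
\Return $S$\;
\end{algorithm}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
We analyze Algorithm~\ref{alg:main}. We have $t_0=\widetilde\Theta(\epsilon^{1/\alpha})$ and $|\mathcal T|=\bO(\log(1/\epsilon))$. The terms with $t>2L$ vanish. Those with $t<t_0$ are supported where $f\le t_0$, so together they contribute at most $\epsilon/10$. Including the grid error, the output has rms error at most $\epsilon/2$. By Chebyshev's inequality it is within $\epsilon$ with probability at least $3/4$.

To bound the cost, fix $t\in\mathcal T$ and define
\begin{equation*}
b(y)=\frac{F_\alpha(tG_0y)\,\chi(G_0y)}{A_t},\qquad A_t=Ct^\alpha(1+|\log t|).
\end{equation*}
For a sufficiently large constant $C$, the function $b$ and its first three derivatives are bounded by $1$. It vanishes for $y\ge2/G_0$.

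For a level-$j$ cube $Q$, the function $g=f_Q/t$ is regular on $\X$ by the choice of $j$. It is bounded by $L/t$. Since $a_j=\Theta(t)$, it is $\Lambda_t$-accessible with
\begin{equation*}
\Lambda_t=\bO(t^{-(1+\kappa)/2}).
\end{equation*}
Put $Y(Q)=\int b(g/G_0)$. Then $|Y|\le1$ and $I_t=A_t\,\E Y$.

To estimate $Y(Q)$ with rms error $\delta'$, first find $E$ by Lemma~\ref{lem:locate} with error $\delta'/3$. Restricting the integral to $E$ changes it by at most $\delta'/3$. On $E$, the function $g/G_0$ is regular and at most $1$. So Lemma~\ref{lem:core} estimates the restricted integral with rms error $\delta'/3$. Together these steps use $\tO(\Lambda_t\delta'^{-\gamma_0})$ queries.

Choosing $Q$ needs no queries. By Lemma~\ref{lem:nested} and $\gamma_0\ge1$, the cost for $I_t$ is
\begin{equation*}
\tO\big(\Lambda_t(A_t/\epsilon)^{\gamma_0}\big)=\tO\big(t^{\alpha\gamma_0-(1+\kappa)/2}\,\epsilon^{-\gamma_0}\big).
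\end{equation*}
This is a power of $t$, so it is largest at an endpoint of $\mathcal T$. At $t=\Theta(1)$ it is $\tO(\epsilon^{-\gamma_0})$. At $t=t_0$ it is $\tO(\epsilon^{-(1+\kappa)/(2\alpha)})$. Summing over $\mathcal T$ gives $\tO(\epsilon^{-\gamma})$.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Since $F_\alpha''(1)\ne0$, Theorem~\ref{thm:smooth} gives $\Omega(\epsilon^{-\gamma_0})$; its instances involve $F_\alpha$ only on $[1/2,3/2]$. If $\alpha=2$ or $\alpha\ge3$, then $\gamma=\gamma_0$ and we are done. For the remaining orders Lemma~\ref{lem:approx} applies, and we prove the bound $\widetilde\Omega(\epsilon^{-(1+\kappa)/(2\alpha)})$.

Fix smooth densities $f_0$ and $\rho$ with compact support in $(0,1)^d$, where $f_0$ vanishes on $\{x_1\le1/2\}$. For large $j$, group the level-$j$ cubes of this half into $m=2^{jd-2}$ pairs. Let $\rho_{i,+}$ and $\rho_{i,-}$ be the copies of $\rho$ on the $i$-th pair, rescaled in space only, so each has integral $1/(4m)$. With $t=a_j$ and $U\in[0,1]^m$, define
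\begin{equation*}
f_U=\Big(1-\frac t2\Big)f_0+t\sum_{i=1}^m\big(U_i\rho_{i,+}+(2-U_i)\rho_{i,-}\big).
\end{equation*}
These densities belong to $\Hol(L_0)$ for a constant $L_0(s,d)\ge2$. They are mixtures of known densities with weights
\begin{equation*}
p_U(0)=1-\frac t2,\qquad p_U(i,+)=\frac{tU_i}{4m},\qquad p_U(i,-)=\frac{t(2-U_i)}{4m}.
\end{equation*}
Let $W(u)=F_\alpha(u)+F_\alpha(2-u)$. Since the supports are disjoint,
\begin{equation}\label{eq:gap}
\int F_\alpha(f_U)=A+\frac{t^\alpha\int\rho^\alpha}{4}\cdot\frac1m\sum_{i=1}^mW(U_i),
\end{equation}
where $A$ does not depend on $U$. For $\alpha=1$, this uses the cancellation of the terms linear in $U_i$ within each pair.

The power series of $F_\alpha(2-u)$ at $u=0$ converges for $|u|<2$. Its approximation error on $[0,1]$ therefore decays exponentially in the degree, and $\mathcal E_K(W)=\Omega(K^{-2\alpha})$ for large $K$. Take $K=\lceil\log_2m\rceil+5$, and let $\nu_0,\nu_1$ be given by Lemma~\ref{lem:approx} for $W$. Draw the $U_i$ independently, either all from $\nu_0$ or all from $\nu_1$. With probability $0.99$, the average in \eqref{eq:gap} is within $\bO(m^{-1/2})=o(K^{-2\alpha})$ of its mean. We can thus choose $j$ with $t=\widetilde\Theta(\epsilon^{1/\alpha})$ so that an $\epsilon$-estimator identifies the prior with probability at least $2/3-0.01$.

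Now take $S\le m/t$ samples from $p_U$. Each lands in pair $i$ with probability $t/(2m)$, whatever $U$ is. The probability that some pair receives more than $K$ samples is at most
\begin{equation*}
m\Big(\frac{St}{2m}\Big)^{K+1}\le\frac1{64}.
\end{equation*}
Condition on the pairs in which the samples land, and suppose that no pair receives more than $K$. The probability of a pattern of signs in pair $i$ is then a polynomial in $U_i$ of degree at most $K$. It has the same mean under both priors, and different pairs are independent. So the two laws of the samples are within total variation distance $1/64$, which is too close to identify the prior with the required probability.

Hence more than $m/t=\Theta(t^{-1-\kappa})$ samples are needed. The mixture reduction and Theorem~\ref{thm:lift} give $\Omega(t^{-(1+\kappa)/2})=\widetilde\Omega(\epsilon^{-(1+\kappa)/(2\alpha)})$ queries.
\end{proof}

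\begin{corollary}\label{cor:classical}
Fix $0<\alpha\le3/2$, $s>0$, $d$, and $L\ge L_0(s,d)$. The number of independent samples needed to estimate $h_\alpha$ on $\Hol(L)$ to within $\epsilon$ with probability $2/3$ is $\widetilde\Theta(\epsilon^{-2}+\epsilon^{-(s+d)/(\alpha s)})$.
\end{corollary}

\begin{proof}
If $\kappa\le2$, then $\gamma_0=1$. If $\kappa>2$, then $(4+\kappa)/6\le(1+\kappa)/3\le(1+\kappa)/(2\alpha)$. In both cases $2\gamma=\max\{2,(1+\kappa)/\alpha\}$. Theorems~\ref{thm:main} and~\ref{thm:lift} give the upper bound, because a measurement on classical samples is a randomized classical estimator. The two coins in the proof of Theorem~\ref{thm:smooth} require $\Omega(\epsilon^{-2})$ samples. The preceding proof gives the other term of the lower bound.
\end{proof}

\appendix
\section*{Proof of Lemma~\ref{lem:unif}}

\begin{proof}
Let the algorithm make $T$ queries, and write $\mathcal Y=[m]\times\{\pm1\}$.

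\textit{Reduction to random strings.} Draw $z\in\mathcal Y^R$ with independent entries from $p$. One standard query to $z$ prepares $R^{-1/2}\sum_r\ket r\ket{z_r}$, which gives a purified oracle for the empirical distribution of $z$. Following it by a rotation in one plane gives an exact purified oracle for $p$. The angle of this rotation tends to zero in probability as $R\to\infty$. So for large $R$, the algorithm's acceptance probabilities differ by at least $1/4$ between two experiments. In the first, $z\sim p_0^{\otimes R}$. In the second, $\theta$ is uniform and $z\sim p_\theta^{\otimes R}$.

\textit{Compressed oracle.} Give each position of $z$ a register with basis $\mathcal Y\cup\{\perp\}$, and purify $z$ as $\ket{\sqrt p}^{\otimes R}$, where $\ket{\sqrt p}=\sum_y\sqrt{p(y)}\ket y$. The reflection
\begin{equation*}
C_p=I-e_pe_p^\dagger,\qquad e_p=\ket\perp-\ket{\sqrt p},
\end{equation*}
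exchanges $\ket\perp$ and $\ket{\sqrt p}$. After conjugation by $C_p^{\otimes R}$, these registers start in $\ket\perp^{\otimes R}$ and a query becomes $C_pOC_p$. Here $C_p$ acts on the queried position, and $O$ is the ordinary query, extended by the identity on $\perp$. The operator $O$ does not depend on $p$ and preserves the basis states of the registers, which we call databases. The same holds for inverse and controlled queries. Only databases with at most $T$ entries other than $\perp$ occur.

In the second experiment, add a register holding the uniform superposition over $\theta$. The reflection is then $C=\sum_\theta C_{p_\theta}\otimes|\theta\rangle\langle\theta|$.

For a database $D$, let $\pi_D$ be the posterior law of $\theta$ when the entries of $D$ are regarded as samples from $p_\theta$. Define the isometry
\begin{equation*}
V\ket D=\ket D\sum_\theta\sqrt{\pi_D(\theta)}\,\ket\theta .
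\end{equation*}
It maps the initial state of the first experiment to that of the second. It commutes with $O$ and with the algorithm's own operations, and it does not change acceptance probabilities. Telescoping over the $2T$ reflections gives
\begin{equation}\label{eq:tel}
\frac14\le\sum_\xi\|(CV-VC_{p_0})\xi\|,
\end{equation}
where $\xi$ runs over the states of the first experiment just before each reflection.

\textit{One reflection.} Fix the queried position and the contents $D$ of all other positions. This splits the space into orthogonal blocks preserved by $C$, $C_{p_0}$, and $V$. Let $N_i$ count the entries of $D$ with first coordinate $i$, and let $S_i$ be the sum of their signs. Under $\pi_D$, the $\theta_i$ are independent, with means
\begin{equation*}
\bar\theta_i=\tanh(S_i\operatorname{artanh}\eta),\qquad|\bar\theta_i|\le2\eta N_i .
\end{equation*}
Let $\bar p=\E_{\pi_D}p_\theta$, and note that $\bar p\ge1/(4m)$. Let $M_\theta$ be the diagonal matrix with entry $1$ at $\perp$ and $\sqrt{p_\theta(y)/\bar p(y)}$ at $y$. By Bayes' rule, $V$ maps a vector $c$ in the queried register to $\sum_\theta\sqrt{\pi_D(\theta)}\,M_\theta c\otimes\ket\theta$. Since $M_\theta e_{\bar p}=e_{p_\theta}$,
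\begin{equation*}
(C_{p_\theta}M_\theta-M_\theta C_{\bar p})c
=e_{p_\theta}\sum_y\frac{p_\theta(y)-\bar p(y)}{\sqrt{\bar p(y)}}\,c_y
=e_{p_\theta}\,\frac{\eta}{2m}\sum_i(\theta_i-\bar\theta_i)\sum_\sigma\frac{\sigma c_{i,\sigma}}{\sqrt{\bar p(i,\sigma)}} .
\end{equation*}
We have $\|e_{p_\theta}\|^2=2$, and the $\theta_i$ are independent with variance at most $1$. So the squared norm of this vector has $\pi_D$-mean at most $4\eta^2\|c\|^2/m$. On this block, therefore, $\|CV-VC_{\bar p}\|\le2\eta/\sqrt m$.

Put $\Psi(D)=\big(T+\sum_iN_i(N_i-1)\big)^{1/2}$. Since $\sum_iN_i\le T$, we have $\sum_iN_i^2\le\Psi(D)^2$. Hence
\begin{equation*}
\|C_{\bar p}-C_{p_0}\|\le2\sqrt2\,\|\sqrt{\bar p}-\sqrt{p_0}\|
\le2\sqrt2\,\Big(\frac{\eta^2}m\sum_i\bar\theta_i^2\Big)^{1/2}\le\frac{6\eta^2\Psi(D)}{\sqrt m}.
\end{equation*}
Regard $\Psi$ as a diagonal operator on complete databases. It does not decrease when an entry is added, so combining the blocks gives
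\begin{equation}\label{eq:step}
\|(CV-VC_{p_0})\xi\|\le\frac{2\eta+6\eta^2\|\Psi\xi\|}{\sqrt m}.
\end{equation}

\textit{Growth of $\Psi$.} In the same block, $\Psi-\Psi(D)$ vanishes at $\perp$. At $(i,\sigma)$ it equals
\begin{equation*}
\sqrt{\Psi(D)^2+2N_i}-\Psi(D)\le N_i/\Psi(D).
\end{equation*}
Thus $\|(\Psi-\Psi(D))e_{p_0}\|\le1/\sqrt m$, and the commutator $[\Psi,C_{p_0}]$ has norm at most $3/\sqrt m$ on the block. All other operations commute with $\Psi$, and initially $\Psi=\sqrt T$. It follows that $\|\Psi\xi\|\le\sqrt T+6T/\sqrt m$ throughout.

Substituting this into \eqref{eq:step} and \eqref{eq:tel}, we obtain
\begin{equation*}
\frac14\le\frac{4T\eta}{\sqrt m}+\frac{12\,T^{3/2}\eta^2}{\sqrt m}+\frac{72\,T^2\eta^2}{m}.
\end{equation*}
One of the three terms is at least $1/12$, which proves the lemma.
\end{proof}

\end{document}
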